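\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ra}{\rightarrow}
\newcommand{\red}{\rightarrow^{*}}
\newcommand{\type}{\mbox{\sl Type}}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\con}[1]{\mathit{#1}}
\newcommand{\num}[2]{\overline{#1}_{#2}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\renewcommand{\vec}[1]{\overrightarrow{#1}}

\begin{document}

\title{The Amount of Redundancy That Rigidity Removes from LF Derivations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the Logical Framework (LF), the typing premise of a variable that
occurs \emph{rigidly} in the target of a type can be skipped, and the
corresponding argument can be left out of proof terms. We determine how
large the resulting saving can be. The answer depends on the \emph{rank}
of the signature, the highest order at which its types perform
substitutions other than renamings. Over a fixed finite signature of
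rank $r$, the full derivation for a base type is at most $(r+1)$-fold
exponential in the combined size of that type and of the pruned
derivation. For each $r$, some signature attains this bound. The saving
is therefore elementary, even though from rank 2 on a single step can
exponentiate the size of the goal. The proof uses a weight on simply
typed terms that is submultiplicative under substitution of bounded
order and grows little when a subterm is extracted from beneath binders.
The pattern condition in rigidity is essential: in one signature of
rank 3, skipping one more redundant premise gives a non-elementary
saving. Finally, simply typed pattern unification with postponed
equations and meta-variables of order at most $r$ produces terms of at
most $(r+1)$-fold exponential size, and this height is optimal for
$r\ge3$.
\end{abstract}

\section{Introduction}

Proofs written in the Logical Framework (LF) \cite{HHP93} are highly
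repetitive. A constant that represents an inference rule takes as
arguments the objects to which the rule is applied, and many of these
can already be seen in the type being inhabited. Snow, Baelde and
Nadathur \cite{SBN10} give a syntactic condition, \emph{rigidity}, under
which such an argument need not be type-checked, and they use it to
optimize a translation of LF into logic programs. Related ideas underlie
the compact proof formats of Necula and Lee \cite{NL98} and of Reed
\cite{Ree08}, where such arguments are not written at all. For the
relation that appends two lists, rigidity turns a quadratic derivation
into a linear one.

How large can this saving be? For proof search, the question asks how
many inference steps of the naive program a run of the optimized program
can replace. For proof representation, it asks how large a term a short
certificate can force a checker to rebuild. In both settings the
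signature is fixed, while the goal and its proof vary.

The obvious estimate is poor. An omitted argument is no larger than the
current goal, but with higher-order variables the next goal can be
exponentially larger. After $n$ steps this gives a tower of exponentials
whose height grows with $n$. The known bounds on normalization at a
fixed order \cite{Sch91,Bec01} do not apply directly either, because
backchaining also takes terms apart. Given
$\con{lam}:(t\ra t)\ra t$, matching against $\con{lam}\ e$ turns an
object of type $t$ back into a function, which is enough to run the
untyped $\lambda$-calculus.

We show that the height of the tower is nevertheless fixed by the
signature. If the signature performs proper substitutions only at orders
up to $r$, the saving is at most $(r+1)$-fold exponential, and this is
attained for every $r$. The worst case is thus singly exponential for
first-order signatures and for pattern signatures of any order, and
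doubly exponential for second-order signatures. The result depends on
the precise form of rigidity. It fails if we also omit arguments that
are merely determined by the goal, smaller than it, and automatically
well-typed.

Section~\ref{sec:lf} recalls LF and rigidity. Section~\ref{sec:measure}
states the bounds and gives the signatures that attain them. In
Section~\ref{sec:growth} we construct a weight on terms and derive the
upper bound from it. Section~\ref{sec:beyond} examines two more liberal
ways of recovering terms, matching outside the pattern fragment and
unification. We end with some questions that remain open.

\section{Canonical LF and rigidity}
\label{sec:lf}

We use the canonical presentation of LF \cite{HL07}, in which all
expressions are $\beta$-normal and $\eta$-long and abstractions carry no
type labels.

An \emph{arity} is a simple type over one base type $o$. Each LF type or
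kind erases to an arity. The size $|\alpha|$ of an arity is its number
of occurrences of $o$. The \emph{order} of $o$ is 1, and that of
$\alpha_1\ra\cdots\ra\alpha_k\ra o$ is one more than the largest order
of an $\alpha_i$. Every \emph{symbol}, that is, every constant or
variable, has an arity. A \emph{term} has the form
\[ N=\lambda\vec y.\,h\ N_1\ldots N_k, \]
where the \emph{head} $h$ is a symbol of arity
$\alpha_1\ra\cdots\ra\alpha_k\ra o$ and each $N_i$ is a term of arity
$\alpha_i$. Terms need not be well-typed in LF. The \emph{subterms} of
$N$ are its \emph{body} $h\,\vec N$ and the subterms of the $N_i$. The
size $|N|$ is the number of head occurrences in $N$. A base type
$u\,\vec N$ counts as a term whose head is the constant $u$.

We write $N[\vec Q/\vec y]$ for substitution followed by normalization.
The $\eta$-expansion of a symbol $h$ of arity $\alpha$ is a term
$\eta(h)$ of size $|\alpha|$, which we usually write as $h$.
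Substituting such terms for free variables only changes the names of
heads. We call this a \emph{renaming}, whether or not it is injective.

A \emph{piece} of $N$ is a term $\lambda\vec y.R$ such that $R$ occurs
as a subterm of $N$ and $\vec y$ includes every variable that is free in
$R$ and bound in $N$ above that occurrence. Pieces are what matching
against a higher-order pattern \cite{Mil91} extracts.

Let $\Sigma$ be a finite well-formed signature, and let $\Gamma$ range
over its extensions by hypotheses. Objects are typed by a rule for
abstractions and a \emph{backchaining} rule, in which $C$ is a base
type:
\[
\frac{\Gamma,y{:}B\vdash M:B'}{\Gamma\vdash\lambda y.M:\Pi y{:}B.B'}
\]
\[
\frac{(h:\Pi\vec{x{:}B}.C)\in\Gamma\qquad
\Gamma\vdash N_i:B_i[N_1/x_1,\ldots,N_{i-1}/x_{i-1}]\ \text{ for each }i}
{\Gamma\vdash h\,\vec N:C[\vec N/\vec x]}
\]
A judgment $\Sigma\vdash M:A$ has at most one derivation, and this
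derivation has $|M|$ backchaining steps.

The variable $x_i$ is \emph{rigid} in $\Pi\vec{x{:}B}.C$ if $C$ has a
subterm $x_i\,\vec y$ that lies within no argument of any $x_j$ and in
which $\vec y$ are distinct variables bound in $C$. The path to this
subterm survives instantiation. Hence $N_i$ is a piece of the goal
$C[\vec N/\vec x]$, and is determined by it. If the goal is well-formed,
then the premise for $N_i$ is redundant \cite[Theorem~2]{SBN10}.

The \emph{pruned derivation} of $\Sigma\vdash M:A$ is obtained by
deleting the premises of all rigid variables, together with their
subderivations. For a hypothesis, rigidity is tested on its type as it
stands in the context. We write $\|M\|$ for the number of backchaining
steps that remain. This is also the number of heads in the \emph{compact
form} of $M$, from which the rigid arguments are erased. When $\Sigma$
has no hypothetical premises, $|M|$ and $\|M\|$ count the uses of
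clauses in the simple and the optimized translations of \cite{SBN10}.

\section{Measuring the redundancy}
\label{sec:measure}

Call the types of the object constants of $\Sigma$ \emph{clause types}.
The domains of a clause type are \emph{goal types}, and the domains of a
goal type are again clause types. The variables in the $\Pi$-prefix of a
clause type are \emph{logic variables}. Those in the prefix of a goal
type are \emph{parameters}. A derivation instantiates logic variables,
but only renames parameters.

\begin{definition}
An argument to which a logic variable is applied in $\Sigma$ is
\emph{proper} unless it is a constant, a parameter or a $\lambda$-bound
variable. The \emph{rank} of $\Sigma$ is the largest order of a proper
argument, or $0$ if there is none.
\end{definition}

First-order signatures have rank 0. So do signatures of any order whose
types use only patterns. An evaluation rule that forms $e\ v$ from logic
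variables $e:t\ra t$ and $v:t$ contributes rank 1. In general, if the
logic variables on which types depend have order at most $r+1$, then the
rank is at most $r$.

Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

\begin{theorem}
\label{thm:upper}
For every finite signature $\Sigma$ of rank $r$ there is a constant $c$
with the following property. Let $A$ be a well-formed base type, let
$\Sigma\vdash M:A$, and put $m=\max(2,|A|)$ and $n=\|M\|$. Then
\[
|M|\le m\cdot2^{cn}\quad\text{if }r=0,\qquad\qquad
|M|\le\exp_{r-1}\bigl(m^{2^{cn}}\bigr)\quad\text{if }r\ge1.
\]
\end{theorem}

In both cases $|M|\le\exp_{r+1}(O(m+n))$. The bound holds a fortiori if
fewer premises are deleted. We prove it in Section~\ref{sec:growth}.
First we show that, apart from the value of $c$, its dependence on both
$m$ and $n$ is optimal.

\begin{theorem}
\label{thm:lower}
For every $r\ge0$ there is a finite signature $\Sigma_r$ of rank $r$
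with the following property. For all $m\ge2$ and $n\ge0$, some
well-formed base type of size $O(m+n)$ has exactly one inhabitant $M$,
and this inhabitant satisfies $\|M\|\le n+2$ and
\[
|M|\ge m\cdot2^{n}\quad\text{if }r=0,\qquad\qquad
|M|\ge\exp_{r-1}\bigl(m^{2^{n}}\bigr)\quad\text{if }r\ge1.
\]
\end{theorem}

Since the inhabitant is unique, the unoptimized system cannot escape the
bound by finding another proof. The construction uses the standard
towers of Church numerals. Declare types $\con{nat}$ and $t$ and
constants $z:\con{nat}$, $s:\con{nat}\ra\con{nat}$, $a:t$ and
$f:t\ra t\ra t$. Put $\tau_1=t$ and $\tau_{j+1}=\tau_j\ra\tau_j$, so
that $\tau_j$ has order $j$. Write $g^K$ for the $K$-fold composition of
$g$. For $j\ge3$, let $\num Kj=\lambda g.\,g^K$ be the numeral of type
$\tau_j$. Define $d_j:\tau_j$ by
\[ d_1=a,\qquad d_2=\lambda y.\,f\ y\ y,\qquad d_j=\num2j\quad(j\ge3). \]
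Composition multiplies numerals, and
$\num K{j+1}\ d_j=\num{2^K}j$ for $j\ge3$. The term
$\num K3\ d_2\ d_1$ is the complete binary tree of depth $K$. Thus, for
$j\ge3$,
\begin{equation}
\label{eq:tree}
\num Kj\ d_{j-1}\ldots d_1\ \text{ is the complete binary tree with }
\exp_{j-2}(K)\text{ leaves.}
\end{equation}

\begin{proof}[Theorem~\ref{thm:lower}]
For $r=0$, add $p:\con{nat}\ra t\ra\type$ and
\[
\con{step}:\Pi l{:}\con{nat}.\Pi x{:}t.\ p\ l\ (f\ x\ x)\ra p\ (s\ l)\ x,
\qquad \con{stop}:\Pi x{:}t.\ p\ z\ x.
\]
Take the goal $p\ (s^n z)\ N$ for a closed $N:t$ of size $m$ or $m+1$.
Each of the $n$ uses of $\con{step}$ at least doubles the size of the
second argument.

For $r\ge1$, add instead $p:\con{nat}\ra\tau_{r+1}\ra\type$,
$q:t\ra\type$ and
\begin{align*}
\con{step}&:\Pi l{:}\con{nat}.\Pi e{:}\tau_{r+1}.\
   p\ l\ (\lambda y.\,e\ (e\ y))\ra p\ (s\ l)\ e,\\
\con{stop}&:\Pi e{:}\tau_{r+1}.\ q\ (e\ d_r\ldots d_1)\ra p\ z\ e,\\
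\con{done}&:\Pi x{:}t.\ q\ x.
\end{align*}
This signature has rank $r$. Take the goal $p\ (s^n z)\ E$, where $E$ is
chosen as follows. If $r=1$, it is
$\lambda y.\,f\ y\ (\cdots(f\ y\ y))$ with $m$ occurrences of $y$. After
$n$ steps there are $m^{2^n}$ occurrences. If $r\ge2$, it is
$\num m{r+1}$. After $n$ steps this has become the numeral for
$m^{2^n}$, to which (\ref{eq:tree}) applies. Either way, the argument of
$\con{done}$ has $\exp_{r-1}(m^{2^n})$ leaves.

In all these signatures $l$, $e$ and $x$ are rigid, and each goal
matches exactly one clause. This gives the uniqueness of $M$ and the
bound on $\|M\|$. \qed
\end{proof}

\begin{remark}
For $r\ge1$ the argument of $\con{done}$ has depth at least $\exp_r(n)$,
so the full derivation contains at least that many \emph{different}
judgments. Caching the results of type checks is therefore no substitute
for rigidity, already at rank 1.
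\end{remark}

\section{Growth of terms under matching}
\label{sec:growth}

A pruned derivation alternates between substituting terms and taking
pieces of the results. Size behaves well under the second operation and
badly under the first. The length of a shortest non-normal expression
for a term behaves well under the first, but there is no evident way to
turn a short expression for a term into one for a given piece of it. We
now construct a measure that suits both operations.

\begin{theorem}
\label{thm:weight}
Fix $r\ge1$ and $b\ge3$, and consider only terms and symbols whose
arities have size at most $b$. There is a function $w$ from terms to
positive integers with the following properties.
\begin{enumerate}
\item[(a)] $w(N)\le|N|\le\exp_{r-1}(w(N))$.
\item[(b)] A term has the same weight as its body, renaming does not
increase weight, and $w(h\,\vec N)\le1+\sum_i w(N_i)$.
\item[(c)] If $\vec y$ is a nonempty list of variables of order at most
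$r$, then $w(N[\vec Q/\vec y])\le w(N)\cdot\max_i w(Q_i)$.
\item[(d)] If $L$ is a piece of $N$, then $w(L)\le(b+1)^2\,w(N)$.
\end{enumerate}
\end{theorem}

The exponentials in (a) are paid once, however many operations have been
performed. The idea is to describe terms by \emph{nondeterministic}
expressions. To obtain an expression for a piece, we then need not know
which variable occurrences give rise to the variables that it abstracts.
We let every occurrence guess.

Call a variable \emph{active} if its order is at most $r$. Take a new
\emph{dummy} constant $\ast_\alpha$ for each arity $\alpha$; we omit the
subscript when it is clear. The \emph{shadow} $N^\circ$ of a term is
obtained by replacing each head that is not an active variable, whether
free or bound, by the dummy of its arity. \emph{Recipes} are the
arity-correct expressions given by
\[
P::=\lambda\vec y.R\qquad\qquad
R::=h\,\vec P\ \mid\ (\lambda\vec y.R)\,\vec P .
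\]
Here $R$ has arity $o$, and $h$ is a dummy or an active variable. In the
last form, a \emph{redex}, $\vec y$ is a nonempty list of variables of
order less than $r$. Every shadow is a recipe. The size $|P|$ is the
number of occurrences of heads $h$.

For active $\vec y$, we write $P\{\vec Q/\vec y\}$ for substitution
without normalization. The result is a recipe, since a new redex
$Q_i\,\vec P$ binds variables of lower order than $y_i$. Clearly
\begin{equation}
\label{eq:size}
|P\{\vec Q/\vec y\}|\le|P|\cdot\max_i|Q_i| .
\end{equation}
We write $P\langle\vec h/\vec y\rangle$ for the result of changing the
free heads $\vec y$ to $\vec h$. Recipes are reduced by two rules, which
may be applied anywhere:
\[
\begin{array}{ll}
(\beta)\quad&(\lambda\vec y.R)\,\vec P\ \ra\ R\{\vec P/\vec y\},\\[3pt]
(\pi)&\ast\ P_1\ldots P_k\ \ra\ R\langle\vec\ast/\vec y\rangle
\qquad\text{if }P_i=\lambda\vec y.R\text{ for some }i.
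\end{array}
\]
The head in $(\pi)$ is a constant, so reduction is compatible with
substitution: if $P\red P'$ and $Q_i\red Q_i'$ for all $i$, then
$P\{\vec Q/\vec y\}\red P'\{\vec{Q'}/\vec y\}$. It is likewise
compatible with renaming free variables to variables or dummies. We
define
\[ w(N)=\min\{\,|P| : P\red N^\circ\,\}. \]

\begin{lemma}
\label{lem:size}
If $P\red N^\circ$, then $|N|\le\exp_{r-1}(|P|)$.
\end{lemma}

\begin{proof}
Let $\nf(P)$ be the $\beta$-normal form of $P$, which is the only term
$\beta\eta$-equal to $P$. We first bound its size by the classical
argument. Define $D$ by
\begin{gather*}
D(\lambda\vec y.R)=\lambda\vec y.D(R),\qquad
D(h\,\vec P)=h\,\vec{D(P)},\\
D((\lambda\vec y.R)\,\vec P)=D(R)\{\vec{D(P)}/\vec y\}.
\end{gather*}
Induction and (\ref{eq:size}) give $|D(P)|\le2^{|P|-1}$. If the redexes
of $P$ bind only variables of order at most $j$, then those of $D(P)$
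bind only variables of order at most $j-1$. Hence $\nf(P)=D^{r-1}(P)$,
and $|\nf(P)|\le\exp_{r-1}(|P|)$.

It remains to show that $P\ra P'$ implies $|\nf(P')|\le|\nf(P)|$. This
is trivial for $(\beta)$. For $(\pi)$, replace the one contracted
occurrence of $\ast$ in $P$ by a fresh variable $v$, and let $L$ be the
normal form of the resulting simply typed expression. Then
$\nf(P)=L[\ast/v]$, which has size $|L|$. Also $\nf(P')=L[E/v]$, where
$E=\lambda\vec x.\,x_i\,\vec\ast$. Now $|L[E/v]|\le|L|$ by induction on
$L$, because $(v\,\vec L)[E/v]$ is a renaming of the body of
$L_i[E/v]$. \qed
\end{proof}

We next introduce the guesses. Write $R\oplus R'$ for
$\ast_{o\ra o\ra o}\,R\,R'$. By $(\pi)$, it reduces to either operand.
Fix fresh active variables $y'_1,\ldots,y'_k$, where $k<b$. The
\emph{alternatives} for an active variable $v$ of arity $\alpha$ are $v$
itself, $\ast_\alpha$, and those $y'_i$ that have arity $\alpha$. If
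these are $h_1,\ldots,h_l$, put
\[
C_v=\lambda\vec u.\,(h_1\,\vec u)\oplus\cdots\oplus(h_l\,\vec u),
\]
with the arguments $\vec u$ being $\eta$-expanded. As $l\le b+1$, we
have $|C_v|\le(b+1)^2$. For a recipe $P$ in which no $y'_i$ occurs, let
$P^\dagger$ result from replacing every head occurrence of an active
variable $v$, free or bound, by $C_v$. The variables $\vec u$ have order
less than $r$, so $P^\dagger$ is a recipe, and
$|P^\dagger|\le(b+1)^2|P|$.

\begin{lemma}
\label{lem:guess}
For each alternative $h$ for $v$, we have $C_v\,\vec Q\red h\,\vec Q$.
Moreover, $P\red P'$ implies $P^\dagger\red P'^\dagger$.
\end{lemma}

\begin{proof}
For heads of order at most $r$, the usual laws
\begin{equation}
\label{eq:eta}
\eta(v)\{Q/v\}\red Q\qquad\text{and}\qquad\eta(h)\,\vec Q\red h\,\vec Q
\end{equation}
hold by simultaneous induction on the arity. Both are trivial at $o$. At
a higher arity, each follows from one $\beta$-step and uses of the other
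law at smaller arities. Since $C_v\red\eta(h)$ by $(\pi)$, we obtain the
first claim, and also
\[
C_v\{Q/v\}\red Q,\qquad\qquad
C_v\langle\ast/v\rangle\,\vec Q\red\ast\,\vec Q .
\]
Applying these reductions at each occurrence in $R$ of one of the
variables $\vec y$ gives
\[
R^\dagger\{\vec{Q^\dagger}/\vec y\}\red(R\{\vec Q/\vec y\})^\dagger,
\qquad\qquad
R^\dagger\langle\vec\ast/\vec y\rangle\red
(R\langle\vec\ast/\vec y\rangle)^\dagger .
\]
The operation $\dagger$ leaves redexes and dummy heads in place. So for
any step $P\ra P'$ we can perform the same step in $P^\dagger$, and then
reach $P'^\dagger$ by the first of these reductions for $(\beta)$, or
the second for $(\pi)$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:weight}]
Property (a) follows from Lemma~\ref{lem:size} and from the fact that
$N^\circ$ is a recipe of size $|N|$.

For (b), reduction commutes with renaming. In particular, we may assume
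that a recipe for $N$ has no free variables other than those of $N$.
Reduction also leaves the outer $\lambda$-prefix alone and can be
performed inside arguments. The three assertions follow.

For (c), take smallest recipes with $P\red N^\circ$ and
$P_i\red Q_i^\circ$. Then
\[
P\{\vec P/\vec y\}\red N^\circ\{\vec{Q^\circ}/\vec y\}
\red(N[\vec Q/\vec y])^\circ .
\]
The second reduction exists because computing $N[\vec Q/\vec y]$
substitutes only for active variables, and therefore commutes with
taking shadows. Now use (\ref{eq:size}).

For (d), we may assume by (b) that $N$ has arity $o$. Let $R$ be the
occurrence in $N$ of the body of $L$. Let $\vec y=y_1,\ldots,y_k$ be the
active variables that are free in $R$ and bound above it. They belong to
the prefix of $L$, so $k<b$. Choose $P\red N^\circ$ with $|P|=w(N)$, and
choose fresh $y'_i$ of the same arities as the $y_i$. By
Lemma~\ref{lem:guess}, $P^\dagger\red(N^\circ)^\dagger$. By the same
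lemma, we can then choose an alternative separately at each active head
of $N^\circ$. We choose
\begin{itemize}
\item the dummy, at the heads on the path strictly above $R$;
\item $y'_i$, at the occurrences of $y_i$ in $R$;
\item the original variable everywhere else.
\end{itemize}
In the resulting recipe, a path of dummy heads leads from the root to
$R^\circ\langle\vec{y'}/\vec y\rangle$. No variable bound along this
path occurs in $R^\circ\langle\vec{y'}/\vec y\rangle$: the active ones
have been renamed, and the others are absent from a shadow. Following
the path with $(\pi)$ therefore gives
$P^\dagger\red R^\circ\langle\vec{y'}/\vec y\rangle$. Renaming
$\vec{y'}$ back to $\vec y$, we conclude that
$w(L)=w(R)\le|P^\dagger|\le(b+1)^2w(N)$. \qed
\end{proof}

\subsection{Application to LF derivations}

Let $\Sigma$ have rank $r$. Let $b\ge3$ bound the sizes of the arities
of its object and type constants. Every variable and argument in a
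derivation for a base type has an arity that is part of one of these, so
we continue to consider only arities of size at most $b$. Let
$\gamma\ge1$ bound the sizes of the base types that occur in the clause
types of $\Sigma$. An \emph{instance over} a list of terms is the result
of taking such a base type, substituting members of the list for its
logic variables, and renaming its parameters.

\begin{definition}
A \emph{trace} from a base type $A$ is a list of terms in which every
member is either
\begin{enumerate}
\item[(i)] of the form $\lambda\vec y.\,h\,\vec N$, where each $N_i$ is
an earlier member, or
\item[(ii)] a piece of $A$ or of an instance over the earlier members.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{prop:trace}
Put $m=\max(2,|A|)$ and $\delta=2b+2\gamma$. The members of a trace of
length $l$ from $A$ have size at most $m\delta^l$ if $r=0$, and at most
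$\exp_{r-1}(m^{\delta^l})$ if $r\ge1$.
\end{proposition}

\begin{proof}
Let $r\ge1$, and suppose that $W\ge m$ bounds the weights of the members
listed so far. Let $C[\theta]$ be an instance over them. We show by
induction that $w(R[\theta])\le(2W)^{|R|}$ for every subterm
$R=h\,\vec L$ of $C$.

If $h$ is not a logic variable, property (b) gives
\[ w(R[\theta])\le1+\sum_i(2W)^{|L_i|}\le(2W)^{|R|}. \]
If $h$ is a logic variable, write $\theta(h)=\lambda\vec y.S$ with
$\vec y$ fresh. Then $R[\theta]=S[\vec{L[\theta]}/\vec y]$. The
arguments $L_i$ that are not proper contribute a renaming of $S$. For
the proper ones, $y_i$ has order at most $r$. By (b) and (c),
$w(R[\theta])\le W\cdot(2W)^{|R|-1}$, which completes the induction.

By (d), a new member of kind (ii) now has weight at most
$(b+1)^2(2W)^\gamma\le W^\delta$. By (b), one of kind (i) has weight at
most $bW\le W^\delta$. All weights in the trace are thus at most
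$m^{\delta^l}$, and (a) gives the result.

If $r=0$, let $W\ge m$ bound sizes instead. Each occurrence of a logic
variable is replaced by a renaming of the body of a member, so
$|C[\theta]|\le\gamma W$. The next member has size at most
$\max(\gamma,b)\cdot W\le\delta W$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:upper}]
We build a trace from $A$ that ends in $M$ by traversing the pruned
derivation depth first, from left to right. We maintain the following
invariant. When a judgment is reached, its type and the types of the
objects in its context are either $A$, or are obtained from the
corresponding parts of clause types of $\Sigma$ by substituting terms
already listed for the free logic variables and renaming the free
parameters. This holds at the root and is preserved by the abstraction
rule.

Suppose we reach a backchaining step for $h\,\vec N$. Its goal is $A$ or
an instance over the terms listed so far. Each rigid argument is a piece
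of this goal, and we list all of them at once, by (ii). We then visit
the remaining premises in order. When we come to the premise for $N_i$,
the terms $N_1,\ldots,N_{i-1}$ have been listed, so the invariant holds
there. The visit ends by listing $N_i$. Once all arguments are listed,
we list $\lambda\vec y.\,h\,\vec N$ by (i), where $\vec y$ are the
variables introduced by the abstraction steps directly below the
backchaining step.

A head has fewer than $b$ arguments, so each of the $n$ steps
contributes at most $b$ members. Proposition~\ref{prop:trace} gives the
theorem with $c=b\log_2\delta$. \qed
\end{proof}

\begin{corollary}
For a fixed finite signature, one can decide in elementary time whether
a given expression is the compact form of an inhabitant of a given
well-formed base type, and if so compute that inhabitant.
\end{corollary}

\begin{proof}
Carry out the traversal above on the given expression, reading each
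missing argument off the current goal. Stop if the expression or the
goal does not have the required shape. Otherwise, type-check the only
possible candidate, which has now been built. The terms produced form a
trace whether or not the attempt succeeds, and
Proposition~\ref{prop:trace} does not assume that they are well-typed.
They therefore have elementary size. Each type needed is computed from
them by a normalization at bounded order, which takes elementary
time. \qed
\end{proof}

\begin{remark}
A trace need not follow the order of the derivation.
Proposition~\ref{prop:trace} applies to any scheme that restores omitted
arguments one at a time as pieces of $A$ or of instances already known.
It does not matter whether such an instance is inherited from the goal
or synthesized from a neighboring argument.
\end{remark}

\subsection{Related work}

Rigidity and the quadratic example come from \cite{SBN10}. Southern and
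Nadathur \cite{SN14} later widened the criterion by also inspecting the
types of variables already known to be redundant. The omission of
arguments from proof terms is studied by Necula and Lee \cite{NL98}, by
Berghofer and Nipkow \cite{BN00}, and by Reed \cite{Ree08}, who
distinguishes omission by inheritance from omission by synthesis.
Sarkar, Pientka and Crary \cite{SPC05} replace LF proofs by witnesses
that guide a logic programming search. These works concern the
correctness of such schemes and their effect on practical examples. We
know of no earlier determination of the worst-case saving.

That normalization is non-elementary at unbounded order is due to
Statman \cite{Sta79}. Bounds in terms of the order are given by
Schwichtenberg \cite{Sch91}, Beckmann \cite{Bec01} and Clairambault
\cite{Cla15}. The numeral towers in Theorem~\ref{thm:lower} and the
first half of Lemma~\ref{lem:size} belong to this tradition; see
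\cite{Ngu24} for a recent account. Rule $(\pi)$ is a form of
homeomorphic embedding, a relation that Asada and Kobayashi \cite{AK17}
have considered at higher types for another purpose. The ingredient
added here is Theorem~\ref{thm:weight}(d), which allows normalization to
be interleaved with matching under binders without raising the height of
the bound.

\section{Going beyond rigid matching}
\label{sec:beyond}

Rigid arguments are found by matching a pattern against a known goal. We
consider in turn what happens when we match against something other than
a pattern, and when both sides contain unknowns.

\subsection{Occurrences that are not patterns}

The authors of \cite{SBN10} suggest looking for richer syntactic
criteria for redundancy. Even a mild extension can destroy the
elementary bound.

\begin{theorem}
\label{thm:tower}
There is a finite signature $\Sigma$ of rank 3 with a non-rigid logic
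variable $e$ such that the following hold.
\begin{enumerate}
\item[(a)] Whenever an instance of the target of the clause of $e$ is a
well-formed type over $\Sigma$, the term substituted for $e$ is
determined by that type, is no larger than it, and has the type declared
for $e$.
\item[(b)] For every $n$, some well-formed base type of size $n+O(1)$
has exactly one inhabitant, of size at least $\exp_n(1)$. Only $n+1$
backchaining steps remain in its derivation when the premises for $e$
are deleted along with the rigid ones.
\end{enumerate}
\end{theorem}

The reason is that matching can now move a numeral to a higher type,
where it is ready to be exponentiated again.

\begin{proof}
Declare $\con{nat}$, $z$, $s$ and $t$ as before, together with
$\con{lam}:\tau_2\ra t$ and $p:\con{nat}\ra\sigma\ra\type$, where
$\sigma=(t\ra t\ra t)\ra\tau_2\ra t$. For a variable $g:t\ra t\ra t$,
use the abbreviations
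\[
G=\lambda y\,x.\,g\ (\con{lam}\ y)\ x\ :\tau_3,\qquad
H=\lambda u.\,\con{lam}\ (\lambda x.\,g\ u\ x)\ :\tau_2 .
\]
The remaining declarations are
\begin{align*}
\con{step}:{}&\Pi l{:}\con{nat}.\Pi e{:}\tau_4.\
  p\ l\ (\lambda g\,y.\,e\ d_3\ H\ (\con{lam}\ y))\\
 &\qquad\qquad\ra p\ (s\ l)\ (\lambda g\,y.\,\con{lam}\ (e\ G\ y)),\\
\con{stop}:{}&\Pi x{:}\sigma.\ p\ z\ x .
\end{align*}

For (a), let $\lambda F\,y\,x.R$ be substituted for $e$. The second
argument of the target becomes
$\lambda g\,y.\,\con{lam}\ (\lambda x.R[G/F])$. Here $R[G/F]$ arises
from $R$ by changing every subterm $F\ P\ Q$ to
$g\ (\con{lam}\ P)\ Q$. As $g$ does not occur in $R$, this change can be
undone in exactly one way, and it does not decrease size. If the target
is well-formed, then $R[G/F]$ has type $t$, and is built from
$\con{lam}$, $g$, $y$ and variables of type $t$. The forms $F\ P\ Q$ and
$g\ (\con{lam}\ P)\ Q$ both have type $t$ exactly when $P:\tau_2$ and
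$Q:t$. By induction $R$ has type $t$, so the term substituted for $e$
has type $\tau_4$.

For (b), let $\code K=\lambda g\,y.\,H^K(\con{lam}\ y)$. For every
$P:\tau_2$ we have $\con{lam}\ (G\ P)=H\ (\con{lam}\ P)$, and hence
$\con{lam}\ (G^K y)=H^K(\con{lam}\ y)$. The goal $p\ (s\ l)\ \code K$ is
thus matched with $e=\num K4$, and by (a) in no other way. Since
$\num K4\ d_3=\num{2^K}3$, the next goal is $p\ l\ \code{2^K}$. Starting
from $p\ (s^n z)\ \code1$, we use $\con{step}$ $n$ times and then apply
$\con{stop}$ to $\code{\exp_n(1)}$. \qed
\end{proof}

In particular, Theorem~\ref{thm:upper} cannot be proved just from the
facts that omitted arguments are unique and no larger than their goals.

\subsection{Meta-variables}

When goals contain meta-variables, matching gives way to unification of
simply typed terms. Implementations commonly solve the equations that
lie in the pattern fragment and postpone the others until instantiation
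brings them into it \cite{Mil91,DHKP96,AP11}. Our weight also bounds the
terms that arise in this process.

A \emph{problem} is a finite list of equations between terms, some of
whose free variables are designated as meta-variables. Its size is the
sum of the sizes of the sides, of their arities, and of the arities of
their free symbols. A \emph{run} is a sequence of steps, each of which
substitutes for a remaining meta-variable $X$ throughout the problem in
one of two ways.
\begin{itemize}
\item A \emph{binding} replaces $X$ by a term that does not contain $X$
and is a piece of a side of a current equation.
\item A \emph{pruning} replaces $X$ by $\lambda\vec y.X'\,\vec{y'}$,
where $X'$ is a new meta-variable and $\vec{y'}$ is a proper sublist of
$\vec y$.
\end{itemize}
These are the substitutions used to solve an equation $X\,\vec y=R$ in
which $\vec y$ are distinct bound variables. Decomposing and postponing
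equations only serve to select subterms, so we need not record them. The
\emph{value} of an original meta-variable is the result of applying the
run to it.

\begin{theorem}
\label{thm:unif}
Consider problems whose meta-variables have order at most $r$, where
$r\ge1$ is fixed.
\begin{enumerate}
\item[(a)] A run on a problem of size $n\ge3$ has at most $n$ steps.
After $k$ steps, all sides and values have size at most
$\exp_{r-1}(n^{5^k})$, and hence at most $\exp_{r+1}(O(n))$.
\item[(b)] If $r\ge3$, then for every $k\ge2$ there is a problem of size
$O(k^2)$ that is solved by $k+2$ bindings and whose only solution
contains a term of size at least $\exp_{r+1}(k-2)$.
\end{enumerate}
\end{theorem}

A signature whose logic variables have order at most $r$ has rank at
most $r-1$, so matching yields a tower of height at most $r$. For
$r\ge3$, unification can thus reach exactly one exponential further. The
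arities in (b) grow with $k$, but this alone does not explain the
difference, since $\delta$ in Proposition~\ref{prop:trace} is only
linear in $b$. The additional power comes from equations that look
cyclic until $\beta$-reduction erases the offending occurrences.

\begin{proof}
(a) Each step decreases the total size of the arities of the remaining
meta-variables, and introduces none of order above $r$. So there are at
most $n$ steps. Apply Theorem~\ref{thm:weight} with $b=n$. Suppose that
$W\ge n$ bounds the weights of all sides and values, as $W=n$ does
initially. The next term substituted has weight at most $(n+1)^2W$, by
property (d) for a binding and by property (a) for a pruning. By
property (c), the new weights are at most $(n+1)^2W^2\le W^5$. After $k$
steps they are at most $n^{5^k}$, and property (a) bounds the sizes.

(b) Identify $t$ with $o$. Let $v_2,\ldots,v_k$ be variables of arity
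$o\ra o\ra o$, and put $\top=\lambda x\,y.x$ and $\bot=\lambda x\,y.y$.
For $P$ and $Q$ of arity $\tau_r$, write $\mathrm{if}(v,P,Q)$ for
$\lambda\vec u.\,v\ (P\,\vec u)\ (Q\,\vec u)$. Take meta-variables
$X,Y_1,\ldots,Y_k$ such that $X\ v_2\ldots v_k$ and each
$Y_j\ v_{j+1}\ldots v_k$ have arity $\tau_r$. They have order $r$,
because $r\ge3$. Take also $Z$ of arity $o$. Define
\[
T_k=d_r,\qquad
T_j=\mathrm{if}(v_{j+1},\ T_{j+1},\ Y_{j+1}\ v_{j+2}\ldots v_k)
\quad(1\le j<k).
\]
The free variables of $T_j$ are among $v_{j+1},\ldots,v_k$ and
$Y_{j+1},\ldots,Y_k$. The problem consists of the following equations,
with both sides abstracted over the $v_i$ that occur on the left:
\begin{align*}
X\ v_2\ldots v_k&=T_1,\\
Y_1\ v_2\ldots v_k&=(X\ v_2\ldots v_k)^2,\\
Y_j\ v_{j+1}\ldots v_k&=
 Y_1\ \underbrace{\bot\ldots\bot}_{j-2}\ \top\ v_{j+1}\ldots v_k
 \qquad(2\le j\le k),\\
Z&=Y_k\ d_{r-1}\ldots d_1 .
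\end{align*}
Its size is $O(k^2)$. We solve the equations in the order shown. Put
$K_1=2$ and $K_j=K_1\cdots K_{j-1}$ for $j\ge2$. We claim that when the
equation for $Y_j$ is reached, its right side is $T_j^{K_j}$. This term
does not contain $Y_j$, so the equation is solved by a binding.

The claim is clear for $j=1$. Let $j\ge2$, apply the earlier bindings,
and set $v_2=\cdots=v_{j-1}=\bot$ and $v_j=\top$. The right side is then
$T_1^{K_1}$. For $i<j-1$, the term $T_i$ becomes
$Y_{i+1}\ v_{i+2}\ldots v_k$, which is $T_{i+1}^{K_{i+1}}$. The term
$T_{j-1}$ becomes $T_j$. The right side is therefore
$T_j^{K_1\cdots K_{j-1}}$, as claimed.

Now $K_2=2$ and $K_{j+1}=K_j^2$ for $j\ge2$, so $K_k=\exp_2(k-2)$. The
value of $Y_k$ is $d_r^{K_k}$, the numeral for $\exp_3(k-2)$. By
(\ref{eq:tree}), the value of $Z$ has $\exp_{r+1}(k-2)$ leaves. Every
left side is a pattern, so each binding is forced and the solution is
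unique. \qed
\end{proof}

\section{Conclusion and Future Work}

Among finite signatures of rank $r$, the largest saving that rigidity
can achieve is $(r+1)$-fold exponential. Matching under binders adds no
level to what repeated composition of functions already produces, and
compact proofs over a fixed signature can consequently be checked in
elementary time. The pattern condition, which was introduced so that
substitutions could be inverted, also keeps the saving elementary.
Theorem~\ref{thm:tower} shows that a more generous criterion can be
sound and still lose this property.

Two questions remain. First, our lower bounds concern the size of the
restored term, and a checker need not write that term out. We have not
determined the exact complexity of checking compact proofs at each rank.
Rank 1 is the most interesting case, as it includes the usual
second-order encodings of substitution. Second,
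Theorem~\ref{thm:unif}(b) uses meta-variables of order at least 3 with
unboundedly many arguments. We have not determined whether the
additional exponential can arise at order 2, or with arities of bounded
size.

\end{document}
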